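# How Fast May a Reference Model Learn? Speed Limits for Riccati Feedback under Matched Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Model Reference Adaptive Reinforcement Learning (MR-ARL), the reference model is the linear quadratic regulator (LQR) closed loop of a moving estimate of the plant. Stability is known when the estimate moves slowly enough. We ask whether the admissible speed must shrink as the uncertainty grows. Consider a controllable plant with $n$ states, $m$ independent inputs, positive definite weights, and bounded matched variations of the estimate. We prove that the reference model has a positive speed limit valid for all amplitudes if and only if $m\ge n-1$. This holds for the algebraic Riccati equation and for the forward differential Riccati equation with any gain. For a sufficiently rich dither, we then give explicit gain conditions under which the complete MR-ARL loop is globally asymptotically stable. One covers bounded uncertainty sets. Another covers $m=n$ and uses no knowledge of the state matrix. A noise-free example with five states shows that the latter is sharp up to a universal factor.

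## I. Introduction

Many learning controllers estimate a model, solve a Riccati equation for it, and apply the resulting gain while the estimate is still changing. Every frozen model is stabilized by its own gain, but the time-varying loop need not be stable. The usual remedy is to learn slowly.

The MR-ARL architecture of Borghesi, Bosso, and Notarstefano [1] isolates this issue. Its estimate $\hat A$ moves only in *matched* directions, namely those in the range of the input matrix. Its identifier has a built-in bound on $|\dot{\hat A}|$, and its actor cancels the mismatch between model and plant. The main theorem of [1] gives semiglobal stability when the identifier is slow enough and the value iteration is fast enough. The speed threshold comes from a compactness argument on the uncertainty set.

Matched variations never destroy controllability, however large they are, so it is natural to ask whether this set is needed. Table I states the question and our answer.

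> **TABLE I. Speed limits for the reference model**
>
> **Question:** is there $\omega^\star>0$ such that the reference model is stable for every bounded matched variation with $|\dot{\hat A}|\le\omega^\star$, whatever its amplitude?
>
> | Unactuated directions | Answer | Mechanism |
> |---|---|---|
> | none | yes | quadratic Lyapunov function |
> | one | yes | quartic Lyapunov function |
> | two or more | no | parametric resonance |

*Slowly Varying Systems:* Classical results [2], [3] and their applications to gain scheduling [4] bound the admissible speed through norms and decay rates of the frozen systems. These quantities degenerate over a matched family. For example, the LQR loop of $\ddot y+c\dot y=u$ with unit weights has a pole near $-1/c$ for large $c$. This family nevertheless falls under the second row of Table I. Feedback based on forward integration of the Riccati equation is studied in [5], [6]. We know of no amplitude-independent speed limit for it.

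*Adaptive LQR:* Two recent discrete-time designs are close to [1]. Fisher and Annaswamy [7] treat matched uncertainty in known compact sets and update the reference model in epochs of growing length. Bartos et al. [8] update the LQR gain at every step and prove stability for a sufficiently small parameter set and step size. Both allow disturbances and an uncertain input matrix, which we do not consider.

*Article Contribution:* Our main contribution is the classification in Table I (Theorem 1). The positive limits are explicit, and depend neither on the dimension nor on the nominal state matrix. The negative statement holds for every controllable nominal plant.

We then return to the full algorithm. For $Q>0$, Theorem 2 replaces the two time-scale separations of [1] by one explicit inequality and strengthens semiglobal stability to global stability. Theorem 3 shows that a gain restriction is necessary: the state can diverge exponentially while the tracking error is zero and the prediction error tends to zero.

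Sections II and III give the setting, Section IV the results, Section V the analysis, and Section VI the diverging example. The technical lemmas are proved in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean or induced norm, $|\cdot|_{\mathrm F}$ the Frobenius norm, and $B^\dagger$ the pseudoinverse. For symmetric $X$, we write $X[x,y]=x^\top Xy$ and $X[x]=X[x,x]$. If $X>0$, then $|x|_X^2=X[x]$. The inequalities $\pm Y\le cX$ imply $|Y[x,y]|\le c|x|_X|y|_X$. Differential relations hold almost everywhere.

## II. Preliminaries and Problem Setup

### A. Linear Quadratic Regulation

Consider the plant $\dot x=Ax+Bu$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and running cost $x^\top Qx+u^\top Ru$.

**Assumption 1.** The weights satisfy $Q>0$ and $R>0$. The matrix $B$ is known and has rank $m\geq1$. For a known $A_0$ with $(A_0,B)$ controllable,
$$A\in\mathcal M:=\{A_0+BK:K\in\mathbb R^{m\times n}\}.$$

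Let $S=BR^{-1}B^\top$, let $s$ be its smallest positive eigenvalue, and let $q=\lambda_{\min}(Q)$. Define
$$\mathcal R(P,\hat A)=\hat A^\top P+P\hat A-PSP+Q .$$

We use the following standard facts, recalled in [1]. For $\hat A\in\mathcal M$, the equation $\mathcal R(P,\hat A)=0$ has a unique positive definite solution $\mathcal P(\hat A)$. This solution is analytic in $\hat A$, and $\hat A-S\mathcal P(\hat A)$ is Hurwitz. As an equilibrium of $\dot P=\mathcal R(P,\hat A)$ on $\{P\ge0\}$, it is uniformly globally asymptotically stable (UGAS) and locally exponentially stable. Set $P_0=\mathcal P(A_0)$ and $P^\star=\mathcal P(A)$.

### B. The Time-Varying Reference Model

A *schedule* is a bounded Lipschitz map $\hat A:[0,\infty)\to\mathcal M$. Its *speed* is $\omega=\operatorname{ess\,sup}|\dot{\hat A}|$, and its *radius* is $r=\sup|\hat A-A_0|$.

Given a gain $g\in(0,\infty]$, put $\tau=1/g$ and $\kappa=1+1/g$. The value iteration and the unforced reference model are
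$$\tau\dot P=\mathcal R(P,\hat A(t)),\qquad P(0)\ge0,\tag{1}$$
$$\dot x=F(t)x,\qquad F:=\hat A-SP.\tag{2}$$
For $g=\infty$, equation (1) means $P(t)=\mathcal P(\hat A(t))$.

**Definition 1.** A schedule is *stable* if (2) is exponentially stable for every solution of (1). The constants may depend on the schedule and on $P(0)$.

## III. Model Reference Adaptive Reinforcement Learning

With gains $\lambda,\gamma,\nu,\mu>0$, the algorithm of [1] consists of (1) and
$$\begin{aligned}
&\dot\xi=-\lambda\xi+x,\qquad \dot\zeta=-\lambda(x+\zeta)-Bu,\qquad \epsilon=\hat A\xi-(x+\zeta),\\
&\dot{\hat A}=\operatorname{Proj}\{-\gamma BB^\dagger\epsilon\xi^\top/\mathcal N\},\qquad \mathcal N=1+\nu|\xi||\epsilon|,\\
&\dot x_{\rm m}=Fx_{\rm m}+Bd,\qquad \dot{\hat K}_{\rm a}=-\mu B^\top P(x-x_{\rm m})x^\top+B^\dagger\dot{\hat A},\\
&u=-R^{-1}B^\top Px+\hat K_{\rm a}x+d .
\end{aligned}\tag{3}$$

The estimate evolves in a closed convex set $\Theta\subset\mathcal M$ containing $A$. We take the projection within $\mathcal M$ and use only its standard properties [9, App. E]. It is locally Lipschitz, keeps $\Theta$ invariant, and satisfies $|\operatorname{Proj}Y|_{\rm F}\le|Y|_{\rm F}$ and $\langle\hat A-A,\operatorname{Proj}Y\rangle\le\langle\hat A-A,Y\rangle$. We allow $\Theta=\mathcal M$, in which case there is no projection. Note that $|\dot{\hat A}|\le\gamma/\nu$.

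**Assumption 2.** The dither $d$ is the output of a locally Lipschitz autonomous exosystem whose state $w$ lies in a compact invariant set $\mathcal W$. No such output satisfies $p(\mathrm d/\mathrm dt)\,d=0$ on $\mathbb R$, in the sense of distributions, for a nonzero polynomial row $p$ of degree less than $n$.

For example, each entry of $d$ may be a sum of $\lceil n/2\rceil$ sinusoids, with all frequencies positive and distinct.

Define $\tilde A=\hat A-A$, $\tilde\epsilon=\epsilon-\tilde A\xi$, $e=x-x_{\rm m}$, and $\tilde K=\hat K_{\rm a}-B^\dagger\tilde A$. Differentiation gives, as in [1],
$$\dot{\tilde\epsilon}=-\lambda\tilde\epsilon,\qquad \dot e=Fe+B\tilde Kx,\qquad \dot{\tilde K}=-\mu B^\top Pex^\top.\tag{4}$$

Let $\mathcal A$ be the set where these four errors vanish, $P=P^\star$, and $(x,\xi)$ is the steady-state response of $\dot x=(A-SP^\star)x+Bd$, $\dot\xi=-\lambda\xi+x$. This set is a continuous graph over $\mathcal W$, so it is compact. On $\mathcal A$, the applied gain is optimal.

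## IV. Main Result

### A. Stability Result for the Reference Model

**Theorem 1.** *Let Assumption 1 hold and let $g\in(0,\infty]$.*

*(a) If $m=n$, every schedule with $\kappa\omega<2qs$ is stable.*

*(b) If $m=n-1$, every schedule with $\kappa^2\omega<qs/100$ is stable.*

*(c) If $m\le n-2$, there are smooth periodic schedules of arbitrarily small speed such that, for every solution of (1), system (2) has an exponentially growing solution.*

**Remark 1.** Theorem 1 does not involve the identifier. It also describes frozen-time and forward Riccati control of a known plant whose state matrix varies in matched directions.

### B. Stability Result for MR-ARL

For $r\ge0$, define
$$\omega_r=\frac{q\sqrt{qs}}{\big(2+r^2/(qs)\big)|P_0|}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $g\in(0,\infty)$. The set $\mathcal A$ is UGAS for the closed loop, for all $\lambda,\mu>0$, in each of the following cases:*

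*(i) $m=n$ and $\kappa\gamma/\nu<2qs$;*

*(ii) $|\hat A-A_0|\le r$ on $\Theta$ and $\kappa\gamma/\nu<\omega_r$;*

*(iii) $\mathcal N$ is replaced by $1+\nu|\xi|^2$, and the gains are arbitrary.*

Thus one tuning works globally for all state matrices when $B$ is invertible, as it is for the motor in [1]. Case (iii) uses the classical normalization, whose square-integrability property [10] removes the speed limit. With the original normalization, the limit cannot be removed.

**Theorem 3.** *There is a universal constant $C_*$ with the following property. For every $g\in(0,\infty]$ and $\lambda>0$, there are data satisfying Assumption 1, with $n=m=5$, such that, whenever*
$$\kappa\gamma/\nu>C_*\,qs,$$
*the closed loop with $\Theta=\mathcal M$ has a diverging solution for every $\mu>0$ and every bounded continuous dither. Along this solution, $\hat A$ is bounded, $e\equiv0$, $\epsilon\to0$, and $|x|$ grows exponentially.*

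## V. Algorithm Analysis

### A. Riccati Dynamics

Replace $(Q,S,\hat A,P,t)$ by $(Q/q,\ S/s,\ \hat A/\sqrt{qs},\ \sqrt{s/q}\,P,\ \sqrt{qs}\,t)$. This preserves (1) and (2), divides $\omega$ by $qs$, and divides $r$ by $\sqrt{qs}$. In these *normalized units*, $Q\ge I$ and $S\ge\Pi:=BB^\dagger$.

Define
$$Z=\dot P,\qquad D=Q+PSP,\qquad E=\dot{\hat A}^\top P+P\dot{\hat A}.$$
Equation (1) and its derivative read
$$\tau\dot P=F^\top P+PF+D,\qquad \tau\dot Z=F^\top Z+ZF+E,\tag{5}$$
with zero left-hand sides if $\tau=0$. In particular,
$$\dot P+F^\top P+PF=\kappa Z-D.\tag{6}$$
In normalized units, the matching identity $\dot{\hat A}=\Pi\dot{\hat A}$ gives
$$|x|_D^2\ge|x|^2+|\Pi Px|^2,\qquad \pm E\le\omega D.\tag{7}$$
Hence $P$ and $Z$ solve the same linear equation, and the forcing of $P$ dominates that of $Z$.

Write $\mathcal D(X)=\mathcal R(X,\hat A)-\tau\dot X$. The first lemma is a form of the usual Riccati comparison principle.

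**Lemma 1.** *Let $X(t)$ be $C^1$, bounded, and uniformly positive definite, and let $c,\theta_\pm>0$. If $\mathcal D(\theta X)\le-cI$ for all $t$ and all $\theta\ge\theta_+$, then $P\le\theta_+X$ for large $t$. If $\mathcal D(\theta X)\ge cI$ for all $t$ and all $\theta\in[0,\theta_-]$, then $P\ge\theta_-X$ for large $t$.*

**Lemma 2.** *For any schedule, $P$ is bounded and is uniformly positive definite on $[t_1,\infty)$ for each $t_1>0$. In normalized units, for every $\bar\omega>\omega$ and all large $t$,*
$$P\le(2+r^2)P_0,\qquad \pm Z\le\bar\omega P.\tag{8}$$

The second bound does not involve the radius. It measures the motion of $P$ in Thompson's metric, in which Riccati flows are known to contract [11].

**Proposition 1.** *Suppose that $m=n$ and $\kappa\omega<2qs$, or that $\kappa\omega<\omega_r$. Then, for some $c>0$ and all large $t$,*
$$\dot P+F^\top P+PF\le-cI.\tag{9}$$

*Proof.* Use normalized units. In the first case, $D\ge I+P^2\ge2P$. In the second, $D\ge I\ge P/((2+r^2)|P_0|)$ for large $t$. Apply (6) and (8) with $\bar\omega$ close to $\omega$. ∎

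### B. One Unactuated Direction

Let $m=n-1$ and use normalized units. After slightly increasing $\omega$ and discarding a finite time interval, we have $\pm Z\le\omega P$.

The dissipation $D$ may now be very small compared with $P$, but only in one direction. Indeed, (7) gives $|k|_D^2\ge2|k|_P^2$ for $k\in\operatorname{Im}B$, and every plane contains a nonzero such $k$. The trace of $D$ relative to $P$ on any plane is therefore at least $2$. Equivalently,
$$|x|_P^2|f|_D^2+|x|_D^2|f|_P^2\ge2|x|_P^2|f|_P^2\quad\text{whenever }P[x,f]=0.\tag{10}$$
This is contraction of areas, as in the theory of compound equations [12]. We apply it to two areas attached to a solution, and use a scalar weight to absorb the variation of $P$ in the remaining direction.

Along a nonzero solution of (2), let $V=|x|_P^2$, $W=|x|_D^2$, and $\sigma=Z[x]/V$. Then $|\sigma|\le\omega$ and $\dot V=-W+\kappa\sigma V$. Define
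$$f=Fx+\beta x,\qquad \beta=\frac{W-\tau\sigma V}{2V},\qquad v=P^{-1}Zx-\sigma x.$$
Both $f$ and $v$ are $P$-orthogonal to $x$. Set
$$G=V|f|_P^2,\qquad H=V|v|_P^2,\qquad \rho=\min\{(P+I)[h]:e_\perp^\top h=1\},$$
where $e_\perp$ is a unit vector spanning $\ker B^\top$. Finally, define $a,b,c\ge0$ by
$$a^2=VW,\qquad b^2=V|f|_D^2+W|f|_P^2,\qquad c^2=V|v|_D^2+W|v|_P^2 .$$
By (10), $2G\le b^2$ and $2H\le c^2$.

**Lemma 3.** *We have $|\dot\rho|\le\omega\rho$ and*
$$\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}V^2-2\kappa\tfrac{\dot\rho}{\rho}V^2&\le-(2-14\kappa\omega)a^2+6\kappa ac,\\
\dot G&\le-(1-\kappa\omega)b^2+4\omega ab+2bc,\\
\tau\dot H&\le-(1-\kappa\tau\omega)c^2+4\omega ac+2\kappa\omega bc,
\end{aligned}$$
*where $\tau\dot H$ means zero if $\tau=0$.*

### C. Two or More Unactuated Directions

Let $k=n-m\ge2$. We use matched feedback to create a weakly actuated oscillator, and then excite it by parametric resonance.

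A fixed change of coordinates alters speeds by a bounded factor. We may therefore assume that $R=I$ and $B=[0\ \ I]^\top$. With $x=(y,z)$, the family $\mathcal M$ then consists of all matrices with prescribed first rows $\dot y=A_{11}y+A_{12}z$. The pair $(A_{11},A_{12})$ is controllable.

By Heymann's lemma [13], there are a matrix $L_0$ and a vector $b$ such that $(A_{11}+A_{12}L_0,A_{12}b)$ is controllable. Single-input pole placement then gives $L$ and an invertible $T$, both continuous in $\Omega\in[0,1]$, such that $A_L=A_{11}+A_{12}L$ satisfies
$$TA_LT^{-1}=\operatorname{diag}\left(\begin{bmatrix}0&1\\-\Omega^2&0\end{bmatrix},-\Lambda\right),\qquad TA_{12}b=(0,1,1,\dots,1)^\top.$$
Here $\Lambda=\operatorname{diag}(1,2,\dots,k-2)$, and this block is absent if $k=2$.

For $\Omega>0$ and small $\delta>0$, let $z'=z-Ly$. Choose $\bar A\in\mathcal M$ so that $\dot z'=-z'/\delta+u$. Then
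$$y'=y+\delta(I+\delta A_L)^{-1}A_{12}z'\quad\text{satisfies}\quad \dot y'=A_Ly'+\delta(I+\delta A_L)^{-1}A_{12}u.$$
Write $Ty'=(\eta_1,\Omega\eta_2,\chi_1)$ and $\chi=(\chi_1,z')$. In the coordinates $(\eta,\chi_1,z')$,
$$\bar A=\operatorname{diag}(\Omega J,-\Lambda,-I/\delta),\qquad B=\begin{bmatrix}\delta B_1+O(\delta^2)\\O(\delta)\\I\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Moreover, $B_1b=(0,1/\Omega)^\top$ and $Q=Q^0+O(\delta)$ with $Q^0>0$. All estimates in $\delta$ are for fixed $\Omega$.

Let $Q_1$ be the $\eta\eta$ block of $Q^0$, and set $S_1=B_1B_1^\top$, $\bar q=\frac12\operatorname{tr}Q_1$, and $\bar s=\frac12\operatorname{tr}S_1$. By continuity of $L$ and $T^{\pm1}$,
$$0<\bar q\bar s\le C_0/\Omega^2,\tag{11}$$
with $C_0$ independent of $\Omega$.

Given $\alpha>0$, put $\alpha_1=\alpha/\Omega$. Put $\alpha_2=\alpha$ if $g=1$, and $\alpha_2=0$ otherwise. Consider the schedule
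$$\hat A(t)x=\bar Ax+Bb\,\phi(t)^\top\eta,\qquad \phi=(\alpha_1\cos2\Omega t,\ -\alpha_2\sin2\Omega t).\tag{12}$$
In the original coordinates, its speed is at most $C_1(\Omega\alpha_1+\alpha_2)\le2C_1\alpha$. The constant $C_1$ is independent of $\Omega$ and of small $\delta$.

Let $N=B_1b\phi^\top$, $U=e^{\Omega Jt}$, and $\Sigma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Writing $\langle\cdot\rangle$ for the time average, direct multiplication gives
$$\langle U^\top NU\rangle=\frac{\alpha_1+\alpha_2}{4\Omega}\Sigma,\qquad \langle UNU^\top\rangle=\frac{\alpha_1-\alpha_2}{4\Omega}\Sigma.\tag{13}$$
Let $a_+$ be the first coefficient. Let $a_-$ be the second if $g=1$, and zero otherwise. The case $g=1$ is special because the value iteration then resonates as well. Define
$$\varrho=\sqrt{a_-^2+\bar q\bar s},\qquad P_1(t)=(\varrho I+a_-U^\top\Sigma U)/\bar s>0 .$$

**Lemma 4.** *For schedule (12) with small $\delta$, every solution of (1) satisfies, for all large $t$,*
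$$B^\top P=[B_1^\top P_1\ \ 0\ \ 0]+O(\delta).$$
*The constant in the remainder is independent of $t$ and $P(0)$.*

### D. Proof of the Main Results

#### 1) Proof of Theorem 1

Part (a) follows from Lemma 2 and Proposition 1, with Lyapunov function $P[x]$.

For part (b), use the notation of Section V-B, where now $\kappa^2\omega\le1/100$. Consider
$$\mathcal V=\rho^{-2\kappa}\big(V^2+G+25\kappa^2\tau H\big),$$
and put $\bar c=5\kappa c$. Differentiating the weight in the last two terms contributes at most $\kappa\omega b^2+\kappa\tau\omega\bar c^2$ to $\rho^{2\kappa}\dot{\mathcal V}$. Lemma 3 therefore yields
$$\begin{aligned}
\rho^{2\kappa}\dot{\mathcal V}&\le-1.86a^2-0.98b^2-0.98\bar c^2+0.04ab+1.4a\bar c+0.5b\bar c\\
&\le-0.84a^2-0.71b^2-0.24\bar c^2 .
\end{aligned}$$
The second step uses $1.4a\bar c\le a^2+0.49\bar c^2$, $2ab\le a^2+b^2$, and $2b\bar c\le b^2+\bar c^2$.

For the given schedule, $P$, $P^{-1}$, $F$, and $Z$ are bounded. Thus $\mathcal V$ and $a^2$ both lie between positive multiples of $|x|^4$, and exponential stability follows.

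For part (c), fix $\alpha$ so that the speed of (12) is as small as required. The quantity $a_+^2-a_-^2$ equals $\alpha^2/(4\Omega^3)$ if $g=1$, and $\alpha^2/(16\Omega^4)$ otherwise. By (11), we can fix $\Omega$ so small that $a_+>\varrho$.

By Lemma 4, for large $t$ the solutions of (2) satisfy
$$\begin{aligned}
\dot\eta&=\Omega J\eta+\delta(N-S_1P_1)\eta+O(\delta^2)|x|,\\
\chi^\top\dot\chi&\le-|\chi|^2+C|\chi||\eta|+C\delta|x|^2 .
\end{aligned}$$
We have $\langle U^\top S_1P_1U\rangle=\varrho I$. Indeed, $U^\top S_1U$ has mean $\bar sI$ and frequencies $0$ and $2\Omega$, whereas $U^{-2}\Sigma U^2$ has only the frequency $4\Omega$.

Hence the periodic matrix $U^\top(N-S_1P_1)U$ has mean $M=a_+\Sigma-\varrho I$, which has one positive and one negative eigenvalue. Let $\Gamma$ be a periodic primitive of its zero-mean part. The substitution $\eta=U(I+\delta\Gamma)\hat\eta$ gives
$$\dot{\hat\eta}=\delta M\hat\eta+O(\delta^2)|x|.$$
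The quadratic form $\mathcal U=M[\hat\eta]-\delta^{3/2}|\chi|^2$ then satisfies
$$\dot{\mathcal U}\ge c\delta|\eta|^2+2\delta^{3/2}|\chi|^2-C\delta^{3/2}|\eta||\chi|-C\delta^2|x|^2$$
for constants $c,C>0$. For small $\delta$, the right-hand side is positive definite. Since $\mathcal U$ has bounded coefficients and takes positive values, some solution grows exponentially. ∎

#### 2) Proof of Theorem 2

Since $BB^\dagger\tilde A=\tilde A$, $\tilde A\xi=\epsilon-\tilde\epsilon$, and $\mathcal N\ge1$,
$$\tfrac{\mathrm d}{\mathrm dt}|\tilde A|_{\rm F}^2\le-\gamma|\epsilon|^2/\mathcal N+\gamma|\tilde\epsilon|^2.\tag{14}$$
Thus $\hat A$ is bounded and $|\epsilon|^2/\mathcal N$ is integrable. In cases (i) and (ii), $|\dot{\hat A}|\le\gamma/\nu$. In case (iii), $\dot{\hat A}$ is bounded because $\epsilon=\tilde A\xi+\tilde\epsilon$, and square integrable because $|\dot{\hat A}|^2\le\gamma^2|\epsilon|^2/(\nu\mathcal N)$. Lemma 2 therefore applies on the maximal interval of existence.

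By (4) and (6), the function $V_e=P[e]+|\tilde K|_{\rm F}^2/\mu$ satisfies
$$\dot V_e=(\kappa Z-D)[e].$$
So $V_e$ and $x_{\rm m}$ grow at most exponentially, and solutions are complete.

In cases (i) and (ii), Proposition 1 gives (9). In case (iii), $E$ is square integrable, and the equation for $Z$ in (5) is exponentially stable, as noted in the proof of Lemma 2. Hence $Z\to0$, and (9) holds again.

It follows that $x_{\rm m}$, $e$, and $\tilde K$ are bounded, and hence so are all states. Moreover, $e$ and $\epsilon$ are square integrable with bounded derivatives, so both tend to zero.

Take a solution defined on $\mathbb R$ in the limit set. Along it, $e=\epsilon=\tilde\epsilon=0$, so $\hat A$ and $\tilde K$ are constant. Since $P$ is bounded, $P=\mathcal P(\hat A)$. Also $\tilde A\xi\equiv0$, which gives $\tilde Ax\equiv0$, and (4) gives $\tilde Kx\equiv0$.

Now $\dot x=Fx+Bd$, with $F$ constant and Hurwitz. If $c^\top x\equiv0$, the row $p(z)=c^\top\operatorname{adj}(zI-F)B$ annihilates $d$. Assumption 2 forces $p=0$, and controllability forces $c=0$. Therefore $\tilde A=0$ and $\tilde K=0$. Being bounded on $\mathbb R$, the solution lies in $\mathcal A$. This proves global attractivity.

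For stability, start near $\mathcal A$. By (14), $\tilde A$ stays small. Local exponential stability of $P^\star$ then keeps $P-P^\star$ and $Z$ small. Thus (9) holds from $t=0$, and $V_e$ does not increase. The deviations of $x_{\rm m}$ and $\xi$ from their steady states solve exponentially stable linear equations with small inputs, so they also stay small.

Finally, a compact, stable, globally attractive set of such an autonomous system is UGAS [14, Thm. 7.12]. ∎

## VI. Example: Divergence with a Fast Identifier

This section proves Theorem 3. When $\xi$ is large, the identifier acts as a relay that enforces $\tilde A\xi\approx0$. If $\xi$ rotates, the relay can rotate $\tilde A$ without shrinking it. We construct such a motion for a limiting system and then transfer it to (3).

### A. The Plant

Write the state as $(x_0,x_1,x_2)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$. Let $e_0=(1,0,0)$ and $\mathcal J(x_0,x_1,x_2)=(0,-x_2,x_1)$. Define
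$$S_1=\begin{bmatrix}1&3\\3&10\end{bmatrix},\qquad F_1=\begin{bmatrix}-10&127\\-139&-5\end{bmatrix},\qquad F_2=\begin{bmatrix}-6&130\\-127&5\end{bmatrix}.$$
Since $F_2$ is Hurwitz, a small multiple $P_2>0$ of a Lyapunov matrix gives
$$Q_1:=-F_2^\top P_2-P_2F_2-P_2S_1P_2>0.$$
Put $A_1=F_2+S_1P_2$. For a parameter $\vartheta>0$, set $\ell=(\vartheta+32/3,-127)$, $p_*=(0,\ell,0)$, and
$$S=\operatorname{diag}(2\vartheta/3,S_1,S_1),\qquad Q=\operatorname{diag}(13,Q_1,Q_1),$$
$$A^\sharp=\operatorname{diag}(\vartheta-2/3,A_1,A_1)+e_0p_*^\top,$$
$$P_*=\operatorname{diag}(0,P_2,P_2)+\operatorname{diag}(P',0_{2\times2}),\qquad P'=\begin{bmatrix}3&3&0\\3&4&0\\0&0&1\end{bmatrix}.$$

Then $\mathcal R(P_*,A^\sharp)=0$. After subtracting the Riccati equation for $P_2$, this reduces to
$$A'^\top P'+P'A'=\begin{bmatrix}6\vartheta-4&6\vartheta+12&9\\6\vartheta+12&6\vartheta+16&12\\9&12&10\end{bmatrix}=P'S'P'-\operatorname{diag}(13,0,0),$$
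where $A'=\left[\begin{smallmatrix}\vartheta-2/3&\ell^\top\\0&F_2\end{smallmatrix}\right]$ and $S'=\operatorname{diag}(2\vartheta/3,S_1)$. Furthermore,
$$(A^\sharp-SP_*)(0,x_1,x_2)=\big(\ell^\top x_1-2\vartheta\,[1\ \ 0]x_1,\ F_1x_1,\ F_2x_2\big).\tag{15}$$

The matrix $F_2F_1$ has eigenvalues $-17304$ and $-16860$, the first with eigenvector $(2,-1)$. Hence, for $\sigma$ in a small interval $[0,\sigma_0]$, there are continuous $\varpi(\sigma)>0$ and $x_1=(2,j(\sigma))$, with $j(0)=-1$, such that
$$(F_2-\sigma I)(F_1-\sigma I)x_1=-\varpi^2x_1 .$$
Choose $\vartheta=32/3-127j/2>0$, $x_2=(\sigma I-F_1)x_1/\varpi$, and $x_*=(0,x_1,x_2)$. By (15),
$$(A^\sharp-SP_*)x_*=(\sigma I+\varpi\mathcal J)x_*.\tag{16}$$

At $\sigma=0$, we have $\ell^\top x_1=890/3$ and $\ell^\top F_1x_1=44401/2$. After reducing $\sigma_0$, the ratio $h=\ell^\top F_1x_1/\ell^\top x_1$ is continuous and positive. The vector $\theta_*=((h-\sigma)I-\varpi\mathcal J)x_*$ satisfies $p_*^\top\theta_*=0$.

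Let $k=(0,\ell^\perp,0)$, where $\ell^\perp$ is $\ell$ rotated by a right angle. The functional $p_*^\top$ vanishes on $\operatorname{span}(k,\mathcal Jk)$. It does not vanish on $\operatorname{span}(\theta_*,\mathcal J\theta_*)$, which contains $x_*$. These two $\mathcal J$-invariant planes are therefore independent.

We now pass to the basis $(e_0,\theta_*,\mathcal J\theta_*,k,\mathcal Jk)$ and transform all data accordingly. In the new coordinates, $\mathcal J$ is skew-symmetric, $|\theta_*|=1$, and $p_*=b\mathcal J\theta_*$ for some scalar $b\ne0$. All these data depend only on $\sigma$, and do so continuously. Hence
$$C_*=\max_{\sigma\in[0,\sigma_0]}\frac{|b|\varpi}{qs}$$
is a universal constant.

Given $g$, fix $\sigma\in(0,\sigma_0]$ so small that $\lambda_0:=(h-\sigma)/\kappa-\sigma>0$. Put
$$\Omega=\varpi/\kappa,\qquad A=A^\sharp-e_0p_*^\top-\tau\Omega\mathcal J,\qquad B=S^{1/2},\qquad R=I .$$
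The matrices $A$, $Q$, and $S$ commute with $U=e^{\Omega\mathcal Jt}$. The vector $\xi_*=((\sigma+\lambda_0)I+\Omega\mathcal J)^{-1}x_*$ is a positive multiple of $\theta_*$.

It suffices to treat $\lambda=\lambda_0$. Any other $\lambda$ is obtained by multiplying $A,Q,S,p_*,\sigma,\Omega$ by $\lambda/\lambda_0$, which leaves $P_*$ and $|b|\Omega/(qs)$ unchanged. The hypothesis of Theorem 3 now gives
$$|b|\Omega<\gamma/\nu.\tag{17}$$

### B. The Diverging Solution

By (3) and (4), the conditions $e=0$, $\tilde K=0$, $\tilde\epsilon=0$, and $\tilde A=e_0v^\top$ define an invariant set. On it, write $\theta=\xi/|\xi|$ and $v=p+\varsigma\theta$ with $p^\top\theta=0$. The closed loop becomes
$$\begin{aligned}
\dot x&=(A+e_0v^\top-SP)x+Bd, &\dot\xi&=-\lambda\xi+x,\\
\tau\dot P&=\mathcal R(P,A+e_0v^\top), &\dot p&=-(p^\top\dot\theta)\theta-\varsigma\dot\theta,
\end{aligned}\tag{18}$$
$$\dot\varsigma=p^\top\dot\theta-\frac{\gamma|\xi|^2\varsigma}{1+\nu|\xi|^2|\varsigma|},\tag{19}$$
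where $\dot\theta=(I-\theta\theta^\top)x/|\xi|$.

With $\varsigma=0$ and $d=0$, equation (16) and the identity $\mathcal R(P_*,A^\sharp)=0$ show that (18) has the solution
$$(x,\xi,p,P)=(e^{\sigma t}Ux_*,\ e^{\sigma t}U\xi_*,\ Up_*,\ UP_*U^\top).$$
Along it, $p^\top\dot\theta=b\Omega$.

This solution is an equilibrium in the variables $(e^{-\sigma t}U^\top x,\ e^{-\sigma t}U^\top\xi,\ U^\top p,\ U^\top PU)$, where the last is omitted if $\tau=0$. Let $Y$ be a local chart of the manifold $p^\top\xi=0$ centered at this equilibrium. Then (18) reads
$$\dot Y=\mathcal LY+\Phi(t,Y,\varsigma),\qquad |\Phi|\le C(|Y|^2+|\varsigma|+e^{-\sigma t}),$$
with $\mathcal L$ constant.

We use a Lyapunov–Perron argument. Choose $\beta\in(0,\sigma)$ so that no eigenvalue of $\mathcal L$ has real part $-\beta$. Let $\mathcal Y$ be the set of continuous functions on $[t_0,\infty)$ with $|Y(t)|\le e^{-\beta t}$.

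For $Y\in\mathcal Y$, solve (19) with $\varsigma(t_0)=0$. On the boundary $|\varsigma|=e^{-3\sigma t/2}$, we have $|\xi|^2|\varsigma|\to\infty$. The last term of (19) then points inward, with magnitude tending to $\gamma/\nu$, while $p^\top\dot\theta\to b\Omega$. Both limits are uniform over $\mathcal Y$. By (17), $|\varsigma(t)|\le e^{-3\sigma t/2}$ if $t_0$ is large.

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $\mathcal L$ for real parts below and above $-\beta$. Define
$$(\mathcal TY)(t)=\int_{t_0}^te^{\mathcal L(t-t')}\Pi_-\Phi\,\mathrm dt'-\int_t^\infty e^{\mathcal L(t-t')}\Pi_+\Phi\,\mathrm dt',$$
with $\Phi$ evaluated at $(t',Y(t'),\varsigma(t'))$. For a constant $C'$ independent of $t_0$,
$$|(\mathcal TY)(t)|\le C'\big(e^{-\beta t_0}+e^{-(\sigma-\beta)t_0}\big)e^{-\beta t}.$$

For large $t_0$, $\mathcal T$ thus maps the closed convex set $\mathcal Y$ into itself. It is continuous for locally uniform convergence, by continuous dependence in (19) and dominated convergence. Its image is equicontinuous. The Schauder–Tychonoff theorem gives a fixed point, which solves (18) and (19).

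Along this solution, $e^{-\sigma t}|x|\to|x_*|>0$, the estimate is bounded, and $|\epsilon|=|\varsigma||\xi|\to0$. ∎

## VII. Conclusions

For positive definite weights and bounded matched variations, the LQR reference model has an amplitude-independent speed limit exactly when at most one direction is unactuated. The underlying Riccati estimate also gives explicit global stability conditions for MR-ARL. The condition for fully actuated plants is sharp up to a universal factor.

We have not determined the best constants in Theorem 1. We also do not know whether part (b) extends to the complete loop (3) with its original normalization, since our analysis of the actor needs the quadratic inequality (9).

## Appendix

**Proof of Lemma 1.** Let $\tau>0$. By variation of constants, a symmetric $Y$ satisfying $\tau\dot Y\ge M(t)^\top Y+YM(t)$ stays positive semidefinite if it starts so. Moreover,
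$$\mathcal R(X_1,\hat A)-\mathcal R(X_2,\hat A)=M^\top(X_1-X_2)+(X_1-X_2)M,\qquad M=\hat A-\tfrac12S(X_1+X_2).$$
Hence a function with $\mathcal D\le0$ that starts above $P$ stays above it. Likewise, one with $\mathcal D\ge0$ that starts below $P$ stays below it.

Apply this to $\theta(t)X(t)$. For the upper bound, let $\theta$ decrease from a large value to $\theta_+$. For the lower bound, let it increase from $0$ to $\theta_-$. In both cases, keep $\tau|\dot\theta||X|\le c$.

If $\tau=0$, freeze $\hat A$ and $X$ at time $t$. Apply the preceding case to $\dot P=\mathcal R(P,\hat A)$, whose solutions converge to $\mathcal P(\hat A)$. ∎

**Proof of Lemma 2.** Use normalized units. Since $\Delta=\hat A-A_0$ satisfies $\Delta=\Pi\Delta$ and $|\Delta|\le r$,
$$\begin{aligned}
\mathcal D(\theta P_0)&=(1-\theta)(Q+\theta P_0SP_0)+\theta(P_0\Delta+\Delta^\top P_0)\\
&\le-(\theta-1-r\sqrt\theta)(Q+\theta P_0SP_0).
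\end{aligned}$$
The function $\theta-1-r\sqrt\theta$ is positive and increasing for $\theta\ge2+r^2$. Also, $\mathcal D(\theta I)\ge Q/2$ for small $\theta\geq0$. The barriers in the proof of Lemma 1 give all the bounds on $P$. In particular, $D\ge\alpha P$ for some $\alpha>0$.

If $\tau=0$, then $F$ is Hurwitz, and $\omega P\mp Z$ solves a Lyapunov equation with forcing $\omega D\mp E\ge0$. It is therefore positive semidefinite.

If $\tau>0$, let $\tau\dot\theta=-\alpha(\theta-\omega)$. Choose $\theta(t_1)\ge\omega$ so large that $Y=\theta P\mp Z\ge0$ at time $t_1$. By (5) and (7),
$$\tau\dot Y-F^\top Y-YF=\tau\dot\theta P+\theta D\mp E\ge(\theta-\omega)(D-\alpha P)\ge0 .$$
Thus $\pm Z\le\theta(t)P$, and $\theta(t)\to\omega$. The same comparison, with $E$ and $\omega$ replaced by zero, shows that $\tau\dot Y=F^\top Y+YF$ is uniformly exponentially stable on symmetric matrices. ∎

**Proof of Lemma 3.** *First inequality.* Let $h$ attain the minimum defining $\rho$. Then $\Pi(P+I)h=0$ and $\dot\rho=Z[h]$, so $|\dot\rho|\le\omega\rho$.

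Write $x=yh+k$ with $k\in\operatorname{Im}B$. By (7),
$$(P+I)[k]=k^\top(P+I)x\le|k|\sqrt{2W},$$
and hence $|k|^2\le(P+I)[k]\le2W$. Since $V=\rho y^2+(P+I)[k]-|x|^2$, we obtain $|V-\rho y^2|\le2W$. Furthermore,
$$Z[x]-\dot\rho y^2=2k^\top P(v+\sigma x)-Z[k].$$
Combining these relations gives
$$\big|Z[x]-\tfrac{\dot\rho}{\rho}V\big|\le2\sqrt{2W}\big(|v|_D+\omega\sqrt W\big)+4\omega W\le3\sqrt W|v|_D+7\omega W .$$
Now use $\frac{\mathrm d}{\mathrm dt}V^2=2V(-W+\kappa Z[x])$.

*Second inequality.* We have $\dot f=Ff+\dot Fx+\dot\beta x$ and $P[x,f]=0$. By (6),
$$\tfrac{\mathrm d}{\mathrm dt}|f|_P^2=-|f|_D^2+\kappa Z[f]+2P[f,\dot Fx].$$
Since $\dot Fx=\dot{\hat A}x-SP(v+\sigma x)$,
$$|P[f,\dot Fx]|\le|f|_D\big(2\omega\sqrt W+|v|_D\big).$$
Consequently, $\dot G\le-b^2+2\kappa\omega G+4\omega ab+2bc$. Conclude with $2G\le b^2$.

*Third inequality.* Put $\tilde Z=Z-\sigma P$ and $\tilde E=E-\sigma D$. Then $Pv=\tilde Zx$, $\pm\tilde Z\le2\omega P$, and $\pm\tilde E\le2\omega D$. From (5),
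$$\tau\tfrac{\mathrm d}{\mathrm dt}(Pv)=F^\top Pv+\kappa\tilde ZFx+\tilde Ex-\tau\dot\sigma Px .$$
Multiply by $2v^\top$ and subtract $\tau Z[v]$. Using $P[v,x]=0$, $Fx=f-\beta x$, and $2P[Fv,v]=\tau Z[v]-|v|_D^2$, we find
$$\tau\tfrac{\mathrm d}{\mathrm dt}|v|_P^2=-|v|_D^2-2\kappa\beta|v|_P^2+2\tilde E[v,x]+2\kappa\tilde Z[v,f].$$
For $\tau=0$, both identities follow algebraically from (5), with every term multiplied by $\tau$ omitted. Substituting $\beta$ and $\dot V$ gives
$$\tau\dot H\le-V|v|_D^2-(\kappa+\tau)W|v|_P^2+2\kappa\tau\omega H+4\omega ac+4\kappa\omega\sqrt{GH}.$$
Conclude with $\kappa+\tau\ge1$, $2G\le b^2$, and $2H\le c^2$. ∎

**Proof of Lemma 4.** For every $g$, we have $\tau\dot P_1=\Omega(J^\top P_1+P_1J)$. We seek an approximate solution $X=\delta^{-1}\operatorname{diag}(P_1,0,0)+Y$ of (1), where $Y$ is symmetric and
$$\tau\dot Y=\bar A^\top Y+Y\bar A+Q^0+\operatorname{diag}(P_1N+N^\top P_1-P_1S_1P_1,\,0,\,0).\tag{20}$$
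The blocks of (20) decouple. All but the $\eta\eta$ block have constant solutions, given by nonsingular Sylvester equations. Those involving $z'$ are $O(\delta)$.

The $\eta\eta$ block has forcing $\Xi=Q_1+P_1N+N^\top P_1-P_1S_1P_1$. Suppose first that $g=\infty$. Then $\alpha_2=0$ and $P_1=\sqrt{\bar q/\bar s}\,I$, so $\Xi$ is traceless. A bounded solution exists because $Y\mapsto J^\top Y+YJ$ is invertible on traceless symmetric matrices.

For finite $g$, put $U_g=e^{g\Omega Jt}$. A bounded solution exists if the trigonometric polynomial $U_g\Xi U_g^\top$ has zero mean. We have $\langle U_gNU_g^\top\rangle=a_-\Sigma$. For $g=1$, this is (13). Otherwise it holds because $N$ has only the frequency $2\Omega$, while the conjugation contributes the frequencies $0$ and $2g\Omega$. With $\bar P=U_gP_1U_g^\top=(\varrho I+a_-\Sigma)/\bar s$, it follows that
$$\langle U_g\Xi U_g^\top\rangle=\bar qI+2a_-\Sigma\bar P-\bar s\bar P^2=0 .$$

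Thus $Y=O(1)$ and $B^\top Y=O(\delta)$. Substitution gives
$$B^\top X=[B_1^\top P_1\ \ 0\ \ 0]+O(\delta),\qquad B^\top XB=O(\delta),\qquad \mathcal D(X)=O(\delta).$$

After congruence by $\operatorname{diag}(\delta^{1/2}I,I,\delta^{-1/2}I)$, the matrix $X$ converges uniformly to a positive definite block-diagonal matrix as $\delta\to0$. So $X$ is uniformly positive definite for small $\delta$. Since
$$\mathcal D(\theta X)=\theta\mathcal D(X)+(1-\theta)(Q+\theta XSX),$$
Lemma 1 applies with $\theta_\pm=1\pm C\delta$ for a sufficiently large $C$. Hence $\pm(P-X)\le C\delta X$ for large $t$. As $|X|=O(1/\delta)$,
$$|B^\top(P-X)|\le C\delta\,|B^\top XB|^{1/2}|X|^{1/2}=O(\delta).\qquad∎$$
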